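# The Coefficient in Size Bounds for Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Fattebert, Jiang, Koch, Pichler and Wang bound the size of an IDB relation by $f(\Pi)\cdot N^w$, where $N$ bounds the size of each EDB relation and $w$ is a computable edge-cover width. We ask what the best coefficient in such a bound is, and how much recursion it takes to attain it. Let $W(N)$ be the worst-case size of an IDB relation of a constant-free datalog program.

For linear programs, a number of iterations independent of $N$ already produces $(1-\varepsilon)W(N)$ tuples on a suitable database. In contrast, for every $K\ge1$, some non-linear program needs $\Omega(\sqrt N)$ iterations to produce $W(N)/K$ tuples. The ratio $W(N)/N^w$ converges for all linear and all non-recursive programs whose EDB relations have arity at most two. It can fail to converge for a single non-recursive rule over one ternary relation. For single rules over ternary relations, convergence is undecidable, and no algorithm approximates the upper limit of the ratio within any constant factor.

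## 1 Introduction

A size bound tells a query optimizer how much space a relation may need. For conjunctive queries, fractional edge covers determine the worst-case size up to a factor that depends on the query [3, 10]. Fattebert, Jiang, Koch, Pichler and Wang [8] extend such bounds to datalog. They adorn every IDB predicate $q$ with finitely many conjunctive queries whose union contains it, and they obtain $|q|\le f(\Pi)\cdot N^{\mathsf{ew}(q)}$. They also study the coefficient $f(\Pi)$. They bound it using Stirling numbers, construct programs that meet their bound, and prove that counting adornments is #P-hard.

These results do not identify the best coefficient for a given program. Let $W_q(N)$ be the largest size of $q$ over databases with at most $N$ tuples per EDB relation. The best coefficient ought to be the limit of $W_q(N)/N^{\mathsf{ew}(q)}$. We ask whether this limit exists, whether it can be computed, and whether a finite unrolling of the program comes close to it. All programs in this paper are constant-free.

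**Example 1.1.** The transitive closure of a directed cycle with $N$ edges has $N^2$ tuples, which is the worst case. The usual linear program needs $N$ iterations to derive them. Now merge every $k$-th vertex of the cycle into a single vertex. About $(1-1/k)^2N^2$ tuples remain, and all are derived within $2k$ iterations. Thus a bounded unrolling nearly attains the worst case, although the program is unbounded.

**Example 1.2.** The following rule has width $3/2$:
$$q(x,y,z)\gets e(x,y,u),\ e(y,x,u),\ e(x,u,y),\ e(u,z,t),\ e(y,z,v),\ e(x,v,t),\ e(x,z,\_).$$
If $e(x,y,u)$ is read as $x+y=u$, the rule tests commutativity, associativity, and $x+(x+y)=y$. The addition table of $\mathbb F_2^k$ has $N=4^k$ tuples and yields $N^{3/2}$ answers. We will see that every database with almost $N^{3/2}$ answers is close to such a table. No table has size close to $2\cdot4^k$, so $W_q(N)/N^{3/2}$ has no limit.

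We show that the behavior in Example 1.1 is shared by all linear programs, over EDB relations of any arity. The required number of iterations depends only on the accuracy and on the IDB schema. Linearity cannot be dropped: there are non-linear programs whose first $\sqrt N/10$ iterations miss the worst case by any prescribed constant factor.

Example 1.2 uses the smallest possible EDB arity. Over unary and binary relations, the limit exists for every linear or non-recursive program. Over ternary relations, even for a single rule, existence of the limit is undecidable and the upper limit cannot be approximated within any constant factor. We leave open whether the limit exists for all non-linear recursive programs over binary relations.

The closest earlier work on coefficients concerns subgraph counts. Alon [1] and Friedgut and Kahn [9] determined the order of the maximum number of copies of a fixed graph or hypergraph in a host with $N$ edges. Alon [2] conjectured that, for graphs, the normalized maximum converges. Kuang, Sun, Wang and Zeng [12] recently proved this for hypergraphs of every uniformity. Their setting has neither projection nor recursion. Our results show that convergence survives both projection and linear recursion in arity two, while projection already destroys it in arity three. Atserias, Grohe and Marx [3] proved that the worst-case join size for given relation sizes is hard to approximate. That problem is decidable by exhaustive search, whereas ours concerns $N\to\infty$.

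The paper is organized as follows.

- Section 2 fixes notation.
- Section 3 shows that bounded unrollings nearly attain the worst case of a linear program.
- Section 4 proves convergence for linear and non-recursive programs over binary relations.
- Section 5 proves non-convergence and undecidability over ternary relations. The proof of one lemma is in the appendix.
- Section 6 constructs non-linear programs whose worst case requires deep recursion.

## 2 Preliminaries

**Datalog.** We consider positive datalog with safe rules and no constants. A program is *linear* if each rule body has at most one IDB atom. We write $q(D)$ for the IDB relation $q$ on a database $D$, and $q^L(D)$ for the part derived in $L$ iterations of naive evaluation.

An *unfolding* of $q$ is a conjunctive query (CQ) over the EDB predicates obtained by inlining. The predicate $q$ is the union of its unfoldings, and $q^L$ is a union of finitely many of them. We assume that $q$ has positive arity and at least one unfolding.

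An *$N$-database* has at most $N$ facts in each EDB relation. We write $W_q(N)$ and $W_q^L(N)$ for the maxima of $|q(D)|$ and $|q^L(D)|$ over $N$-databases. Both are non-decreasing in $N$.

**Edge-cover width.** The AGM bound [3] states that a join of relations $E_i$ has at most $\prod_i|E_i|^{\lambda_i}$ tuples, for every fractional edge cover $(\lambda_i)$.

The standard adornments of [8] are finitely many CQs whose union contains $q$. Each arises from an unfolding by replacing non-head variables with wildcards and dropping redundant atoms [8, Appendix A]. The width $w=\mathsf{ew}(q)$ is the largest fractional edge cover number of the head variables of such an adornment. Hence the values of every answer are fractionally covered by facts of $D$ with total weight at most $w$.

We have $W_q(N)=\Theta(N^w)$. The upper bound is in [8, Section 5]. For the lower bound, apply the product construction of [3] to an unfolding of width $w$, giving each non-head variable one value and each atom an equal share of $N$.

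**Definition 2.1 (coefficient).** The *upper* and *lower coefficients* of $q$ are
$$\overline c(q)=\limsup_{N\to\infty}\frac{W_q(N)}{N^w},\qquad \underline c(q)=\liminf_{N\to\infty}\frac{W_q(N)}{N^w}.$$
If they are equal, we say that $q$ *has a coefficient*.

Every predicate of width $1$ has a coefficient. Indeed, disjoint unions give $W_q(N+N')\ge W_q(N)+W_q(N')$, and Fekete's lemma applies.

**Powers.** The *$k$-th power* of $q$ is the conjunction of $k$ variable-disjoint copies of $q$. It has width $kw$ and worst-case size $W_q(N)^k$. In $L$ iterations it produces at most $W_q^L(N)^k$ tuples. A power of a single non-recursive rule can again be written as a single rule.

## 3 Worst-Case Sizes of Linear Programs

Adornments approximate a program from above, and they cannot in general recover its coefficient.

**Example 3.1.** Consider undirected reachability:
$$q(x)\gets b(x),\qquad q(y)\gets q(x),e(x,y),\qquad q(y)\gets q(x),e(y,x).$$
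Each $e$-fact contributes at most one new value, and $W_q(N)=2N$.

Take any finite union of CQs that contains $q$. Consider a long path with alternating edge directions from a value $x$ to a value in $b$. Some CQ returns $x$. If the path is long enough, the connected component of the head variable maps into a part of the path without $b$, and that part maps onto a single edge. This holds for both directions of the first edge.

Consequently, if a database contains $e(o,o)$ and $b(o)$, which satisfy all other components, the union returns both ends of every edge. Adding $N-1$ isolated edges and $N-1$ further $b$-values gives $3N-2$ answers.

Approximation from below does work for linear programs. The idea is to merge a random set of values into one, which creates repetitions in long derivations.

For a set $S$ of values, let $h_S$ send every element of $S$ to a new value $*$ and fix all other values. A set is *$\varepsilon$-random* if it contains each value independently with probability $\varepsilon$. For a sequence of facts $\alpha=(A_1,\dots,A_T)$, let $\ell(\alpha)$ be the distance from $A_1$ to $A_T$ in the digraph on facts with arcs $A_i\to A_{i+1}$. Applying a function to all facts cannot increase $\ell$. The empty sequence has $\ell=0$.

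**Lemma 3.2.** For every finite schema $\tau$ and $\varepsilon\in(0,1)$ there is a number $L(\tau,\varepsilon)$ such that, for every sequence $\alpha$ of $\tau$-facts and an $\varepsilon$-random set $S$,
$$\Pr\big[\ell(h_S(\alpha))\le L(\tau,\varepsilon)\big]\ge1-\varepsilon.$$

*Proof.* We use the alternative between many disjoint sets and a small hitting set, as in the sunflower lemma [7]. Order schemas lexicographically by their numbers of predicates of each arity, with larger arities more significant. This order is well-founded, and we use induction on it. If all predicates are nullary, $L=|\tau|$ suffices.

Otherwise, let $p$ have the largest arity $r\ge1$. Put $\delta=\varepsilon/4$ and choose $m$ with $(1-\delta^r)^m\le\delta$. We may sample $S$ so that it contains two independent $\delta$-random sets $S_1$ and $S_2$.

Call a $p$-fact *black* if all its values lie in $S_1$. Let $\alpha_1$ be the part of $\alpha$ strictly before the first black fact, and $\alpha_2$ the part strictly after the last one. If no fact is black, let $\alpha_1=\alpha$ and let $\alpha_2$ be empty.

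With probability at least $1-\delta$, the sequence $\alpha_1$ does not contain $m$ $p$-facts with pairwise disjoint value sets. To see this, take the shortest prefix of $\alpha$ containing such a family, if there is one, and fix a family in it. If $\alpha_1$ contains this prefix, then none of these $m$ facts is black. This has probability at most $(1-\delta^r)^m$. The same argument applies to $\alpha_2$.

Fix $S_1$ for which both conclusions hold, and let $j\in\{1,2\}$. A maximal disjoint family gives a set $F_j$ of at most $mr$ values that meets every $p$-fact of $\alpha_j$. In each such fact, choose a position $i$ holding a value $a\in F_j$. Delete that position and rename the predicate to $p_{i,a}$.

Up to renaming of predicates, the new sequence is over the schema $\tau'$ obtained by replacing $p$ with $mr^2$ predicates of arity $r-1$. By induction, its image under $h_{S_2}$ has $\ell\le L(\tau',\delta)$ with probability at least $1-\delta$. If two rewritten facts have equal images under $h_{S_2}$, then the original facts have equal images under $h_S$. Hence $\ell(h_S(\alpha_j))\le L(\tau',\delta)$ as well.

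All black facts become $p(*,\dots,*)$ under $h_S$. Therefore $\ell(h_S(\alpha))\le2L(\tau',\delta)+2$, except with probability $4\delta=\varepsilon$. ∎

**Theorem 3.3.** Let $q$ be an IDB predicate of a linear program, and let $\varepsilon\in(0,1)$. There is an $L$, depending only on $\varepsilon$ and the IDB schema, such that
$$W_q^L(N)\ge(1-\varepsilon)\,W_q(N)\qquad\text{for all }N.$$

*Proof.* Let $\tau$ be the IDB schema and $k$ the arity of $q$. Put $\delta=\varepsilon/(k+1)$ and $L=L(\tau,\delta)+1$. Take an $N$-database $D$ with $W_q(N)$ answers and a $\delta$-random set $S$. Then $h_S(D)$ is again an $N$-database.

Fix $\bar a\in q(D)$. By linearity, there is a sequence of IDB facts $A_1,\dots,A_T=q(\bar a)$ in which $A_1$ follows from EDB facts by one rule, and each $A_{i+1}$ follows from $A_i$ and EDB facts by one rule. The images of these rule applications are valid over $h_S(D)$.

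By Lemma 3.2, with probability at least $1-\delta$ we have $h_S(\bar a)\in q^L(h_S(D))$. With probability at least $1-k\delta$ we have $h_S(\bar a)=\bar a$. The expected size of $q(D)\cap q^L(h_S(D))$ is therefore at least $(1-\varepsilon)|q(D)|$. ∎

## 4 Convergence over Binary EDB Relations

**Theorem 4.1.** If a program is linear or non-recursive and its EDB predicates have arity at most two, then each of its IDB predicates has a coefficient.

We enlarge a given database while nearly preserving its normalized number of answers. The decomposition into edges and odd cycles goes back to Alon [1], and three scales of vertices also occur in [12]. The additional difficulty here is to retain witnesses for the projected variables.

*Proof.* It suffices to treat finite unions of CQs. Indeed, for a linear program, the union $q^L$ from Theorem 3.3 has the same width as $q$. If it has a coefficient, then $\underline c(q)\ge(1-\varepsilon)\overline c(q)$, and $\varepsilon$ is arbitrary.

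So let $q$ be a finite union of CQs with at most $r$ variables each, and let $w$ be its width. Constants hidden by $O(\cdot)$ depend only on the program. Fix $\varepsilon\in(0,1/2)$, let $N$ be large in terms of $\varepsilon$, and let $D$ be an $N$-database with $W_q(N)$ answers. Two distinct values are *adjacent* if they share a fact. The *degree* of a value is the number of facts containing it.

*Decomposing answers.* A *piece* is a single value, an edge, or an odd cycle of the adjacency graph. Single values and edges have weight $1$, and a cycle of length $l$ has weight $l/2$. There are $O(N^\omega)$ pieces of weight $\omega$, by the AGM bound. Only $O(N^{(l-1)/2})$ cycles of odd length $l$ pass through a given value, because their other vertices are covered by $(l-1)/2$ edges.

The value set $X$ of an answer can be partitioned into pieces of total weight at most $w$. Indeed, the graph induced on $X$ has a maximum fractional matching supported on disjoint edges and odd cycles [15]. If its value is $\nu$, these pieces and the remaining single values have total weight $|X|-\nu$. By LP duality there is a fractional vertex cover $\kappa:X\to[0,1]$ of value $\nu$. The weights $1-\kappa$ sum to at most $1$ on the values of $X$ in any one fact. Every fractional cover of $X$ by facts therefore has weight at least $|X|-\nu$, so $|X|-\nu\le w$.

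Fix such a partition for each answer. Each collection of pieces belongs to $O(1)$ answers.

*Classifying values.* Put $K_0=1/\varepsilon$ and $K_{j+1}=K_j^r/\varepsilon^2$. The degrees sum to $O(N)$. Hence, for some $j<\lceil1/\varepsilon\rceil$, the values with degree in $(K_j,K_{j+1}]$ have total degree $O(\varepsilon N)$. Put $K=K_j$.

A value is *low* if its degree is at most $K$, *high* if its degree is at least $\varepsilon N/K^r$, and *middle* otherwise. A piece is *sparse* if it is a single value or an edge and contains a low value. It is *dense* if it is an edge or a cycle consisting of middle values. Only $O(\varepsilon N^\omega)$ pieces of weight $\omega$ are neither:

- There are $O(N/K)=O(\varepsilon N)$ values that are not low.
- There are $O(K^r/\varepsilon)$ high values. So the number of edges with a high end and no low end is $O(\varepsilon N)+O(K^r/\varepsilon)\cdot O(N/K_{j+1})=O(\varepsilon N)$.
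- There are $O((K^2+K^r/\varepsilon)N^{(l-1)/2})$ cycles of length $l$ through a low or high value. For a low value, choose it and its two neighbors, and cover the rest by edges.

A value $b$ is *near* a low value $a$ if some path of length less than $r$ leads from $a$ to $b$ and all its values other than $b$ are low. At most $K^r$ values are near $a$. An answer is *typical* if

1. its pieces have total weight exactly $w$;
2. each piece is sparse or dense; and
3. no low or middle value of one piece is near a low value of another piece.

All but $O(\varepsilon N^w)$ answers are typical. For conditions 1 and 2, this follows from the counts above. For condition 3, let $b$ be the value that is near a low value of another piece, and let the piece of $b$ have weight $\omega$. There are $O(N^{w-\omega})$ choices for the other pieces, and then $O(K^r)$ choices for $b$. Since $b$ is not high and $N$ is large, it lies in $O(\varepsilon N^\omega/K^r)$ pieces of weight $\omega$.

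*Enlarging the database.* For $s\ge1$ we define a database $D_s$. A value $v$ has copies $(v,i)$, where $1\le i\le s^2$ if $v$ is low, $1\le i\le s$ if $v$ is middle, and $i=1$ if $v$ is high. There is one further value $*$. The facts are as follows.

- (a) For each fact of $D$ with a low value and each $i\le s^2$, replace every low argument $v$ by $(v,i)$ and every other argument by its first copy.
- (b) For each fact without a low value, replace its arguments by their copies in all possible ways.
- (c) Add every fact that contains $*$ and whose other argument, if any, is $*$ or a copy of a middle or high value.

Each relation of $D_s$ has at most $s^2N+O(sN)$ facts.

We *lift* a typical answer piece by piece. For a sparse piece, choose $i\le s^2$, and replace its low values by their $i$-th copies and its other value, if any, by its first copy. In a dense piece, choose an arbitrary copy of each value. Each typical answer has $s^{2w}$ lifts, and different answers have different lifts.

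*Every lift is an answer.* Take a CQ of $q$ and a satisfying assignment $\eta$ that produces the original answer. Join two variables if they share an atom, and consider the connected components of the graph induced on the variables with low values. Call a component *anchored* if it contains a head variable. By condition 3, all head variables of an anchored component have their values in one sparse piece. Let $i$ be the index chosen for that piece.

Map each variable $u$ of that component to $(\eta(u),i)$. Map all variables of unanchored components to $*$. Map the remaining head variables as the lift prescribes, and every other variable $u$ to $(\eta(u),1)$.

Atoms without low values hold by (b), and atoms meeting an unanchored component hold by (c). An atom meeting an anchored component holds by (a), provided that any argument outside the component is mapped to a first copy. This could fail only for a head variable with a middle value. But that value is near the value of a head variable of the component. By condition 3 it lies in the same sparse piece, so it is lifted to its first copy.

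We have shown that
$$W_q\big(s^2N+O(sN)\big)\ge s^{2w}\big(W_q(N)-O(\varepsilon N^w)\big).$$
Letting $s\to\infty$ and using monotonicity gives $\underline c(q)\ge W_q(N)/N^w-O(\varepsilon)$. This holds for all large $N$, so $\underline c(q)\ge\overline c(q)-O(\varepsilon)$. Finally, let $\varepsilon\to0$. ∎

## 5 Non-Convergence and Undecidability

We now show that a rule over ternary relations can force algebraic structure on every database that nearly attains its AGM bound. Endomorphisms of abelian groups were used for undecidability in network coding by Li [14]. Here the encoding must tolerate a constant fraction of arbitrary facts.

### 5.1 Encoding Systems of Equations

**Definition 5.1 (system and model).** A *system* $\mathcal S$ consists of a finite set of symbols, including $1$, and finitely many equations of the forms $a+b=c$, $a+b=0$ and $ab=c$. It always contains $1a=a$ and $a1=a$ for every symbol $a$. A *model* is a finite abelian group $M$ with endomorphisms $\varphi_a$ that satisfy the equations, where $\varphi_1$ is the identity.

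Any finite set of non-commutative polynomial equations with integer coefficients becomes a system once its subterms are named.

We use one ternary EDB predicate $e_a$ per symbol, with intended meaning $e_a(x,y,u)\iff u=\varphi_a(x)+y$. The rule for $q_{\mathcal S}(x,y,z)$ has the following body. The variables $u,v,t$ are fresh in each block.

- (B0) $e_1(x,z,\_),\ e_1(y,z,\_)$, and $e_a(x,y,\_),\ e_a(x,\_,y)$ for every symbol $a$.
- (B1) $e_1(x,y,u),\ e_1(y,x,u)$.
- (B2) For each equation $a+b=c$: $e_b(x,y,u),\ e_a(x,u,v),\ e_c(x,y,v)$.
- (B3) For each equation $a+b=0$: $e_b(x,y,u),\ e_a(x,u,y)$.
- (B4) For each equation $ab=c$: $e_b(x,y,u),\ e_a(u,z,t),\ e_a(y,z,v),\ e_c(x,v,t)$.

Block (B0) contains a triangle on the head variables, and no atom contains all three. Hence the width is $3/2$ and $W_{q_{\mathcal S}}(N)\le N^{3/2}$. If $M$ is a model, the intended database returns all of $M^3$. Thus
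$$W_{q_{\mathcal S}}(|M|^2)=|M|^3. \tag{1}$$

For the converse, given a database and a model $M$, call a pair $(x,y)\in M^2$ *sound for $a$* if $e_a(x,y,u)$ holds for $u=\varphi_a(x)+y$ and for no other $u$.

**Theorem 5.2.** There are absolute constants $C,\varepsilon_0>0$, with $C\varepsilon_0^{1/4}\le1/5$, such that the following holds for every system $\mathcal S$ and every $0<\varepsilon\le\varepsilon_0$. Suppose that an $N$-database has at least $(1-\varepsilon)N^{3/2}$ answers to $q_{\mathcal S}$. Then, after renaming its values, there is a model $M$ such that

1. $\big||M|/\sqrt N-1\big|\le C\varepsilon^{1/4}$, and
2. for each symbol $a$, all but a fraction $C\varepsilon^{1/4}$ of the pairs in $M^2$ are sound for $a$.

We use the fact that an almost associative cancellative operation is close to a group, which is due to Levi (see [11]). The following variant is proved in Appendix A. All hidden constants in this section are absolute, and random elements are uniform and independent.

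**Lemma 5.3.** Let $\circ$ be a binary operation on a finite non-empty set $V$ such that $y\mapsto x\circ y$ is a permutation for every $x$. Suppose that commutativity and associativity each fail with probability at most $\theta^2$, where $\theta>0$ is sufficiently small. Then there are a finite abelian group $M$, a set $V_0\subseteq V$, and a map $f:V\to M$ injective on $V_0$, such that
$$|V_0|\ge(1-O(\theta))\max(|V|,|M|),\qquad \Pr[f(x\circ y)\ne f(x)+f(y)]=O(\theta).$$

*Proof of Theorem 5.2.* Put $\delta=\sqrt\varepsilon$.

*Finding the domain.* Let $E$ be the projection of $e_1$ to its first two positions, and let $n_x$ be the out-degree of $x$ in $E$. Since $\sum_xn_x\le N$, some $x_0$ with $n:=n_{x_0}>0$ is the first entry of at least $(1-\varepsilon)n\sqrt N$ answers. Let $V$ be its set of out-neighbors. By (B0),
$$(1-\varepsilon)\,n\sqrt N\le|E\cap V^2|\le\min(n^2,N).$$
Hence $n=(1\pm O(\varepsilon))\sqrt N$ and $|E\setminus V^2|\le2\varepsilon N$.

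An answer $(x,y,z)$ outside $V^3$ has $(x,y)$ or $(y,z)$ in $E\setminus V^2$. By the AGM bound for the triangle, there are $O(\delta)N^{3/2}$ such answers. Therefore a fraction $1-O(\delta)$ of $V^3$ consists of answers.

*Finding operations.* Call an $e_a$-fact *clean* if it lies in $V^3$ and no other $e_a$-fact agrees with it on positions $1,2$ or on positions $1,3$.

By (B0), for $(1-O(\delta))n^2$ pairs $(x,y)\in V^2$ we can select one fact $e_a(x,y,\cdot)$ and one fact $e_a(x,\cdot,y)$. Call the two selections $F_1$ and $F_2$. As $|e_a|\le(1+O(\delta))n^2$, only $O(\delta)n^2$ facts lie outside $F_1\cap F_2$. Each of them prevents at most two facts in $F_1\cap F_2$ from being clean. Thus $(1-O(\delta))n^2$ facts are clean.

For each $x\in V$, the clean facts $e_a(x,y,u)$ define a partial injection $y\mapsto u$. Extend it to a permutation $y\mapsto x\circ_ay$ of $V$. For all but a fraction $O(\delta)$ of the pairs in $V^2$, the value $x\circ_ay$ is the only $u$ with $e_a(x,y,u)$.

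For random $x,y,z\in V$, each of the pairs $(x,x\circ_by)$, $(x\circ_by,z)$ and $(x,y\circ_az)$ is uniform on $V^2$. So, with probability $1-O(\delta)$, a given block is satisfied and its variables take the values prescribed by these operations. Consequently, each of the following identities holds with probability $1-O(\delta)$:
$$x\circ_1y=y\circ_1x,$$
$$x\circ_a(x\circ_by)=x\circ_cy\ \text{ for } a+b=c,\qquad x\circ_a(x\circ_by)=y\ \text{ for } a+b=0, \tag{2}$$
$$(x\circ_by)\circ_az=x\circ_c(y\circ_az)\ \text{ for } ab=c. \tag{3}$$
We will use only a bounded number of identities at a time, so the constants do not depend on $\mathcal S$.

*Finding the model.* For the equation $1\cdot1=1$, identity (3) is associativity of $\circ_1$. Apply Lemma 5.3 with $\theta$ a suitable constant multiple of $\varepsilon^{1/4}$, obtaining $M$, $V_0$ and $f$. The distribution of $f(x)$ is within total variation distance $O(\theta)$ of the uniform distribution on $M$. Write $\approx$ for equality with probability $1-O(\theta)$.

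Put $y'=y\circ_1z$. Identity (3) for $1a=a$ gives $f(x\circ_ay)+f(z)\approx f(x\circ_ay')$. Also $f(y)+f(z)\approx f(y')$. Hence
$$f(x\circ_ay)-f(y)\approx f(x\circ_ay')-f(y').$$
The triple $(x,y,y')$ is uniform. Fixing a suitable value of $y'$ and using injectivity on $V_0$, we obtain a map $\psi_a:M\to M$ with
$$f(x\circ_ay)\approx\psi_a(f(x))+f(y). \tag{4}$$
For $a=1$ we take the identity map.

Identity (3) for $a1=a$ now shows that $\psi_a(g+h)=\psi_a(g)+\psi_a(h)$ for all but a fraction $O(\theta)$ of the pairs in $M^2$. By the Blum–Luby–Rubinfeld theorem [5], a map between finite abelian groups that violates additivity on a sufficiently small fraction $\eta$ of the pairs differs from a homomorphism on a fraction $O(\eta)$ of its arguments. We may therefore replace $\psi_a$ in (4) by an endomorphism $\varphi_a$, with $\varphi_1$ the identity.

Substituting (4) into (2) and (3) shows that the two sides of each equation of $\mathcal S$ agree on a fraction $1-O(\theta)$ of $M$. Two endomorphisms agree on a subgroup, so for small $\theta$ they agree everywhere. Thus $M$ is a model.

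Finally, rename each $x\in V_0$ to $f(x)$, and rename all other values to elements outside $M$. Claim 1 follows from the bounds on $n$ and $|V_0|$. Claim 2 follows from (4) and the count of clean facts. ∎

### 5.2 Rules without a Coefficient

**Theorem 5.4.** The rule of Example 1.2 satisfies $W_q(N)=N^{3/2}$ for $N=4^k$, and $W_q(N)<(1-\varepsilon_0)N^{3/2}$ for $N=2\cdot4^k$. For every $K\ge1$, some single non-recursive rule over one ternary EDB predicate has upper coefficient $1$ and lower coefficient at most $1/K$.

*Proof.* Let $\mathcal S$ consist of $1\cdot1=1$ and $1+1=0$, and put $e=e_1$. The models are the groups $\mathbb F_2^k$. Every answer to the rule of Example 1.2 is an answer to $q_{\mathcal S}$, and on the addition table of $\mathbb F_2^k$ the rule returns all triples. This proves the first equality.

For $N=2\cdot4^k$, no power of two lies between $0.8\sqrt N$ and $1.2\sqrt N$. Theorem 5.2 therefore gives the inequality. The last claim follows by taking powers. ∎

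### 5.3 Undecidability

We use a theorem of Slobodskoi [17], in the form given in [6, Theorem 2.1]. There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word has trivial image in every finite quotient of $\Gamma$.

**Theorem 5.5.** For single non-recursive rules over ternary EDB predicates:

1. It is undecidable whether the head predicate $q$ has a coefficient.
2. For every $K>1$, no algorithm distinguishes rules with coefficient $1$ from rules with $W_q(N)\le N^{\mathsf{ew}(q)}/K$ for all $N\ge2$.

In particular, no algorithm approximates $\overline c(q)$ or $\underline c(q)$ within any constant factor.

*Proof.* Given a word $\gamma$ and $\kappa\in\{1,2\}$, construct a system $\mathcal S_\kappa$ as follows. Take symbols for the generators of $\Gamma$ and their inverses. Add equations saying that these are inverse to each other and that every relator equals $1$. With four new symbols $a,b,c,d$, add
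$$a(\gamma-1)b+c(\gamma-1)d=\kappa. \tag{5}$$

Suppose first that $\gamma$ is non-trivial in a finite quotient $G$. For a prime $p$, let $G$ act on $\mathbb F_p[G]$ by left multiplication. Then $\gamma$ permutes the standard basis without fixed points. The kernel of $\gamma-1$ has one dimension per cycle, so $\gamma-1$ has rank at least $\lceil|G|/2\rceil$. Every matrix of at most this rank has the form $a(\gamma-1)b$, and $\kappa$ times the identity is a sum of two such matrices. Hence (5) is solvable.

Direct sums give models of all sizes $(2^i3^j)^{|G|}$. The ratio of consecutive such sizes tends to $1$, because $\log2/\log3$ is irrational. By (1) and monotonicity, $q_{\mathcal S_\kappa}$ has coefficient $1$ for both values of $\kappa$.

Suppose now that $\gamma$ is trivial in every finite quotient. In any model, $\Gamma$ acts on the finite group $M$, so $\gamma$ acts as the identity. Then (5) gives $\kappa M=0$.

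For $\kappa=2$, the model sizes are exactly the powers of two, since $\mathbb F_2^k$ with the trivial action is a model. As in Theorem 5.4, there is no coefficient. This proves the first claim.

For $\kappa=1$, every model has size $1$. By Theorem 5.2, $W_{q_{\mathcal S_1}}(N)<(1-\varepsilon_0)N^{3/2}$ for all $N\ge2$. Taking the $k$-th power with $(1-\varepsilon_0)^k\le1/K$ proves the second claim. ∎

## 6 Worst-Case Sizes of Non-Linear Programs

We finally show that Theorem 3.3 fails without linearity.

**Theorem 6.1.** For every $K\ge1$ there is a program over one ternary EDB predicate with an IDB predicate $q$ of width $w$ such that
$$W_q(N)=(1-o(1))N^w,\qquad\text{but}\qquad W_q^L(N)\le N^w/K\ \text{ whenever } L\le\sqrt N/10.$$

The program repeatedly adds $g$ to the difference of two values until they meet. Between these additions it branches along an expander, which prevents a few incorrect facts from shortening all branches.

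As in Margulis's construction [16], the expansion comes from property (T). The group $\Lambda=\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$ has this property [4, Section 1.7]. It is generated by the six elementary matrices $I+E_{ij}$ and the translation by $(1,0,0)$. Property (T) gives a constant $\zeta>0$ such that, in every unitary representation without non-zero invariant vectors, each unit vector is moved a distance of at least $\zeta$ by one of these seven generators.

Let $\Lambda$ act transitively on a finite set, and let the operator $\mathcal A$ average a function over the seven generators and the identity. By the parallelogram law, $\mathcal A$ has norm at most
$$\lambda=\big(6+\sqrt{4-\zeta^2}\big)/8<1$$
on functions of mean zero. Fix $m$ with $\lambda^{2m}\le1/8$.

*Proof of Theorem 6.1.* By taking powers, it suffices to prove the statement for one value $K>1$.

*The program.* Let $\mathsf{grp}$ be the predicate $q_{\mathcal S}$ for the system whose only symbol is $1$ and whose only equation is $1\cdot1=1$. Write $e=e_1$. Every finite abelian group is a model.

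A *state* is a tuple $(v_1,v_2,v_3,y,g)$. There are eight *moves*: do nothing, add $v_j$ to $v_i$ for some $i\ne j$, or add $g$ to $v_1$. Whatever is added to $v_1$ is also added to $y$. We express the addition of $b$ to $a$ by an atom $e(a,b,a')$ with a fresh variable $a'$.

For a sequence $\sigma$ of $m$ moves, let $E_\sigma$ be the conjunction of atoms that applies $\sigma$ to $(v_1,v_2,v_3,y',g)$, and let $\bar s_\sigma$ be the resulting tuple of variables. The rules are
$$\begin{aligned}
\mathsf{meet}(v_1,v_2,v_3,v_1,g)&\gets e(v_1,g,\_),\ e(v_2,v_3,\_),\\
\mathsf{meet}(v_1,v_2,v_3,y,g)&\gets e(y,g,y')\wedge\textstyle\bigwedge_\sigma\big(E_\sigma\wedge\mathsf{meet}(\bar s_\sigma)\big),\\
q(v_1,v_2,v_3,y,g)&\gets\mathsf{grp}(v_1,v_2,v_3),\ e(y,g,\_),\ \mathsf{meet}(v_1,v_2,v_3,y,g),
\end{aligned}$$
where $\sigma$ ranges over all $8^m$ sequences. The last rule gives $W_q(N)\le N^{3/2}\cdot N$.

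*The worst case.* Let $e$ be the addition table of $\mathbb Z/p$ for a prime $p$. Moves preserve $d=y-v_1$, so every recursive subgoal has difference $d+g$. If $g\ne0$, all branches reach difference zero, and $\mathsf{meet}$ holds. Hence $W_q(p^2)\ge p^4(p-1)$. The ratio of consecutive primes tends to $1$, so $W_q(N)=(1-o(1))N^{5/2}$.

*Few iterations.* Suppose that an $N$-database $D$ has $|q^L(D)|\ge(1-\varepsilon)N^{5/2}$, where $L\le\sqrt N/10$. We derive a contradiction for a sufficiently small absolute constant $\varepsilon$. Put $\theta=\varepsilon^{1/4}$.

The predicate $\mathsf{grp}$ has at least $(1-\varepsilon)N^{3/2}$ answers. Theorem 5.2 provides an abelian group $M$ of size $(1\pm O(\theta))\sqrt N$ in which all but a fraction $O(\theta)$ of the pairs are sound. In particular, only $O(\theta)N$ facts have their first two arguments outside $M^2$. By the AGM bound, only $O(\sqrt\theta)N^{5/2}$ answers to $q$ lie outside $M^5$. Therefore
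$$\mathsf{meet}^L(D)\text{ contains a fraction }1-O(\sqrt\theta)\text{ of }M^5. \tag{6}$$

Write states in $M^5$ as $(v,d,g)$, where $v\in M^3$ and $d=y-v_1$. For fixed $g$, the group $\Lambda$ acts on $M^3$ by $(A,b)\cdot v=Av+bg$. The moves act on $v$ as its seven generators and the identity. Partition $M^5$ into *cells* $\Omega\times\{d\}\times\{g\}$, where $\Omega$ is an orbit of this action.

An addition performed in a state uses one of ten pairs:
$$(v_i,v_j)\text{ for }i\ne j,\qquad(v_1,g),\quad(y,g),\quad(y,v_2),\quad(y,v_3).$$
Let $\beta(\Omega,d,g)$ be the average number of unsound pairs among these ten, taken over the cell. Each pair is uniform on $M^2$ when the state is uniform on $M^5$. So the cell of a random state has $\mathbb E\,\beta=O(\theta)$.

Moreover,
$$\beta(\Omega,d+g,g)=\beta(\Omega,d,g). \tag{7}$$
Indeed, the pairs without $y$ do not depend on $d$. For the three pairs with $y$, adding $g$ to $d$ has the same effect as adding $g$ to $v_1$, and the latter permutes $\Omega$.

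Call a cell *good* if $\beta\le8^{-m}/4$ and $d+ig\ne0$ for $0\le i<L$. For small $\varepsilon$, Markov's inequality shows that the first condition excludes at most $1/8$ of the states. The second excludes a fraction of at most $L/|M|\le1/8$, because $|M|\ge0.8\sqrt N$.

Fix a good cell. For $0\le i\le L$, let
$$Z_i=\{v\in\Omega:(v,d+ig,g)\in\mathsf{meet}^{L-i}(D)\},\qquad \mu_i=|Z_i|/|\Omega|.$$
We show by downward induction that $\mu_i\le1/2$. Clearly $\mu_L=0$.

Let $i<L$ and $v\in Z_i$. Since $d+ig\ne0$, the corresponding fact was derived by the recursive rule. Evaluating the body of that rule in $M$ performs additions in at most $8^m$ states. Each arises from $v$ by a permutation of $\Omega$ and has difference $d+ig$ or $d+(i+1)g$. By (7), this evaluation meets an unsound pair for a fraction of at most $8^m\beta\le1/4$ of all $v\in\Omega$.

For every other $v\in Z_i$, the body variables must take their intended values. All $8^m$ successors of $v$ then lie in $Z_{i+1}$, so $\mathcal A^m\mathbf 1_{Z_{i+1}}(v)=1$. This function has mean $\mu_{i+1}\le1/2$ and variance at most $\lambda^{2m}\mu_{i+1}\le1/16$. By Chebyshev's inequality, it equals $1$ on at most a quarter of $\Omega$. Hence $\mu_i\le1/4+1/4$.

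Thus $\mathsf{meet}^L(D)$ contains at most half of every good cell, and so at most $3/4$ of $M^5$. For small $\varepsilon$, this contradicts (6). ∎

## A Omitted Details in Section 5

### A.1 Proof of Lemma 5.3

We form the group from clusters of permutations that almost commute with the operation. Kun and Thom [13] use clusters of almost automorphisms in a similar way.

Write $T_x(y)=x\circ y$. Let $\mathrm{dist}$ be the normalized Hamming distance on permutations of $V$, which is invariant under multiplication on either side. Define
$$\Delta(\pi)=\mathbb E_x\,\mathrm{dist}(\pi T_x,T_x\pi).$$
Then $\Delta(\pi\rho)\le\Delta(\pi)+\Delta(\rho)$ and $\Delta(\pi^{-1})=\Delta(\pi)$. Let $\mathcal P=\{\pi:\Delta(\pi)\le2\theta\}$.

The chain $x\circ(y\circ z)=(x\circ y)\circ z=(y\circ x)\circ z=y\circ(x\circ z)$ fails with probability at most $3\theta^2$. Hence $\mathbb E_x\Delta(T_x)\le3\theta^2$. By Markov's inequality,
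$$V_0=\big\{x:\Delta(T_x)\le\theta\text{ and }\Pr_y[x\circ y\ne y\circ x]\le\theta\big\}$$
has density at least $1-4\theta$ in $V$.

*Clusters.* Suppose that a permutation $\pi$ fixes a fraction $p$ of $V$. With probability $p(1-p)$, it fixes $y$ and moves $y\circ x$. If also $x\circ y=y\circ x$, then $\pi(x\circ y)\ne x\circ\pi(y)$. Therefore $p(1-p)\le\Delta(\pi)+\theta^2$.

Apply this to $\pi^{-1}\rho$ for $\pi,\rho\in\mathcal P$. It follows that $\mathrm{dist}(\pi,\rho)$ is at most $10\theta$ or at least $1-10\theta$. For small $\theta$, being at distance at most $1/2$ is thus an equivalence relation on $\mathcal P$, with classes of diameter at most $10\theta$. Let $M$ be the set of classes.

*Multiplication.* For any permutation $\pi$, the chain $\pi(y\circ x)=\pi(x\circ y)=x\circ\pi(y)=\pi(y)\circ x$ gives
$$\mathbb E_y\,\mathrm{dist}(\pi T_y,T_{\pi(y)})\le\Delta(\pi)+2\theta^2. \tag{8}$$
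If $\pi$ is a product of two elements of $\mathcal P$, the right side is at most $6\theta$. At least half of all $y$ have $y,\pi(y)\in V_0$. For one of them, $\pi$ is within $12\theta$ of $T_{\pi(y)}T_y^{-1}$, which belongs to $\mathcal P$.

Define $[\pi][\rho]$ as the class of any element of $\mathcal P$ within $1/4$ of $\pi\rho$. There is such an element within $12\theta$, and any two are equivalent. Changing representatives moves $\pi\rho$ by at most $20\theta$, so the product is well defined. Both bracketings of a triple product have representatives within $24\theta$ of the product of the three permutations, so it is associative. The identity is $[\mathrm{id}]$, and the inverse of $[\pi]$ is $[\pi^{-1}]$. Thus $M$ is a finite group.

*The map.* Put $f(x)=[T_x]$ for $x\in V_0$, and define $f$ arbitrarily elsewhere. For distinct $x,x'\in V_0$ we have $y\circ x\ne y\circ x'$ for all $y$. Hence $\mathrm{dist}(T_x,T_{x'})\ge1-2\theta$, and $f$ is injective on $V_0$.

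Almost associativity gives $\mathbb E_{x,y}\,\mathrm{dist}(T_xT_y,T_{x\circ y})\le\theta^2$. With probability $1-O(\theta)$, this distance is at most $1/4$ and $x,y,x\circ y\in V_0$. In that case $f(x\circ y)=f(x)f(y)$.

*Size and commutativity.* Fix $g=[\pi]\in M$. By (8) and Markov's inequality, with probability $1-O(\theta)$ over $y$ we have $y,\pi(y)\in V_0$ and $gf(y)=f(\pi(y))$. In particular, $gf(y)\in f(V_0)$. For each fixed $y$, the fraction of $g\in M$ with $gf(y)\in f(V_0)$ is exactly $|V_0|/|M|$. Averaging gives $|V_0|\ge(1-O(\theta))|M|$.

It follows that $f(x)$ is within total variation distance $O(\theta)$ of the uniform distribution on $M$. Almost commutativity of $\circ$ then shows that all but a fraction $O(\theta)$ of the pairs in $M$ commute. In a non-abelian finite group, at least half of the elements are non-central, and each of them commutes with at most half of the group. So for small $\theta$, the group $M$ is abelian. ∎
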